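# Learning Exponents of Analytic Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which individual response functions are learned at a polynomial rate when a fixed, analytic Gaussian process (GP) serves as the prior in random design regression, and we compute the exponent. For the squared exponential kernel and covariates in a cube, these functions are exactly the entire functions of finite order $\rho$. The exponent is $1/\max(2,\rho)$, in every dimension and for every length scale. The risk is parametric up to a power of $\log n$ if and only if the function satisfies an explicit growth bound in the complex domain, and over Sobolev balls of order $\beta$ the exact rate is $(\log\log n/\log n)^\beta$. These results disprove and replace the almost parametric rate that Van der Vaart and Van Zanten (2011) state for analytic functions. The exponent is a special case of a formula that involves the tails of both the spectral density and the covariate density. For the rational quadratic kernel every analytic function is learned at a polynomial rate, with an exponent given by harmonic measure or its analogue in several complex variables.

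**Keywords:** Gaussian prior, posterior risk, information rate, squared exponential kernel, rational quadratic kernel, entire function

## 1. Introduction

This section describes the model, poses the question, and relates the answer to earlier work.

### 1.1 Regression with a Gaussian Process Prior

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The covariates $X_i$ have law $G$ on $\mathbb R^d$, the errors are $N(0,\sigma^2)$ with $\sigma$ known, and all these variables are independent. The response function $f_0$ is any element of $L_2(G)$, whose norm we write as $\|\cdot\|_2$.

The prior is the law of a centered GP $W$ on $\mathbb R^d$ with continuous paths, bounded covariance kernel $K$ and reproducing kernel Hilbert space (RKHS) $\mathbb H$. It does not depend on $n$. The posterior is denoted by $\Pi_n$.

### 1.2 Quantifying Performance at a Single Function

Van der Vaart and Van Zanten (2011), henceforth VZ, study the posterior risk

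$$R_n=\mathrm E\int\|f-f_0\|_2^2\,d\Pi_n(f).$$

It controls the information criterion $I_n$ of Barron (1999) and Seeger et al. (2008). This is the average, over $i\le n$, of the expected Kullback-Leibler divergence between the true law of $Y_i$ given $X_i$ and its predictive law based on the earlier data. One has $I_n\le(2\sigma^2n)^{-1}\sum_{i<n}R_i$.

We define the *learning exponent* of $f_0$ as

$$a(f_0)=\sup\{a\in[0,1/2]:R_n=O(n^{-2a})\}.\tag{1}$$

A Matérn prior gives a positive exponent to functions of finite smoothness. For the squared exponential prior VZ show that finite smoothness may give only a logarithmic rate, whereas the elements of $\mathbb H$ have exponent $1/2$. Our question concerns everything in between. *Which functions does an analytic prior learn at a polynomial rate, and with which exponent?*

### 1.3 Role of the Complex Domain

Let $\mathcal A^{\gamma,r}$ be the class of functions with $\int e^{\gamma\|\lambda\|^r}|\hat f(\lambda)|^2d\lambda<\infty$. Theorem 10 of VZ asserts that, for covariates in a cube, the squared exponential posterior contracts at the rate $(\log n)^{1/r}/\sqrt n$ whenever $f_0\in\mathcal A^{\gamma,r}$ with $r\ge1$. This would make the exponent $1/2$ throughout these classes.

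The assertion does not follow from their Lemma 9, whose bound $\exp(c(\log1/\varepsilon)^{2/r})$ exceeds every power of $1/\varepsilon$ when $r<2$. In random design it is in fact false for all $1\le r<2$. The general theorems of VZ are not affected. The following examples have $d=1$ and uniform covariates on $[-1/2,1/2]$.

**Example 1 (An entire function)** *The function $f_0(x)=e^{-x^4}$ belongs to $\mathcal A^{\gamma,4/3}$ for small $\gamma$. The squared exponential posterior concentrates at distance $n^{-1/4+o(1)}$ from it.*

**Example 2 (Runge's function)** *The function $f_0(x)=1/(x^2+b^2)$ belongs to $\mathcal A^{\gamma,1}$ for $\gamma<2b$. Under the squared exponential prior*

$$\sqrt{R_n}=\exp\Big(-\big(\operatorname{arsinh}(2b)+o(1)\big)\frac{\log n}{\log\log n}\Big),$$

*which is slower than every power of $n$.*

The rate is thus decided by the growth and the singularities of $f_0$ in $\mathbb C^d$, far from the data. Truncating the Fourier transform, as VZ do, gives no polynomial rate in Example 1, because it approximates $f_0$ on the whole real line. We use elements of $\mathbb H$ that need to be accurate only where the covariates lie.

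### 1.4 Contributions

Firstly, we compute $a(f_0)$ for every $f_0$, for a class of stationary priors with entire paths and for bounded or light-tailed covariates (Theorem 5). Secondly, we show that these posteriors behave like a polynomial fit of an explicit degree (Theorem 6). For the squared exponential prior this gives the exact rate on Sobolev balls, and the exact constant for many individual functions (Theorem 7). Thirdly, we characterize the functions for which this prior does have an almost parametric risk (Theorem 9). Finally, we compute $a(f_0)$ for the rational quadratic prior (Theorem 11).

Apart from VZ and the lower bounds of Castillo (2008), the closest work is Smale and Zhou (2003). They identify polynomial approximation by RKHS balls with membership of an abstract interpolation space, and show that for smooth kernels it forces $f_0$ to be infinitely differentiable. They also give a logarithmic bound for Sobolev functions, which Dommel and Lakshmanan (2025) conjecture to be suboptimal.

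The degree $\log n/\log\log n$ is familiar from properties of the kernel alone, such as eigenvalues (Widom, 1964), entropy (Kühn, 2011) and effective dimension (Janz et al., 2026). Karvonen and Suzuki (2026) use polynomial coefficient inequalities, as we do, to bound worst-case errors inside $\mathbb H$. Barthelmé et al. (2023) obtain polynomial regression in a different limit, with fixed data and a growing length scale. We know of no earlier determination of the posterior exponents.

Several of our tools are known. The upper bound in Proposition 1 is a leave-one-out argument in the manner of Zhang (2003) and Mourtada and Rosasco (2022). Lemma 13 is a version of a theorem of Bernstein (see Varga, 1968; Mhaskar, 1982). The link between Hilbert scales of analytic functions and extremal functions, which underlies Theorem 11, is due to Zakharyuta (1974).

### 1.5 Notations and Definitions

By a *cube design* we mean that $G$ has a density on $Q=[-1/2,1/2]^d$ that is bounded away from zero and infinity. For stationary priors the position of the cube is immaterial.

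An integrable function $w\ge0$ on $\mathbb R^d$ has *tail index* $s\in(0,\infty)$ if it is bounded away from zero on compact sets and $-\log w(x)=\|x\|^{s+o(1)}$ as $\|x\|\to\infty$. It has tail index $\infty$ if it has compact support and is bounded away from zero near the origin.

The *order* of an entire function $F$ on $\mathbb C^d$ is the infimum of all $\rho>0$ with $|F(z)|\lesssim\exp(\|z\|^\rho)$. We write $\rho(f_0)$ for the order of the entire function that equals $f_0$ $G$-almost everywhere, and $\rho(f_0)=\infty$ if there is none. We set $1/\infty=0$ and $1/0=\infty$.

The space of real polynomials of total degree at most $k$ is $\mathcal P_k$, and $\Delta_k$ is the $L_2(G)$-distance from $f_0$ to $\mathcal P_k$. Noninteger degrees are rounded down. The Taylor polynomial of degree $k$ of $h$ at zero is $T_kh$. In power series $j$ is a multi-index. The symbol $k^{o(k)}$ denotes a factor whose logarithm is $o(k\log k)$.

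A stationary kernel with symmetric spectral density $m$ is $K(x,x')=\int e^{i\lambda^T(x-x')}m(\lambda)\,d\lambda$. For $\psi\in L_2(m)$ put

$$h_\psi(x)=\int e^{i\lambda^Tx}\psi(\lambda)m(\lambda)\,d\lambda.\tag{2}$$

Then $\operatorname{Re}h_\psi\in\mathbb H$, with norm at most $\|\psi\|_{L_2(m)}$. Conversely, every $h\in\mathbb H$ equals some $h_\psi$ with $\|\psi\|_{L_2(m)}=\|h\|_{\mathbb H}$.

## 2. General Results

We first reduce the question to approximation theory, and then solve it for priors with entire paths. All proofs are in Section 4.

### 2.1 Arbitrary Gaussian Priors

Define

$$A(n)=\inf_{h\in\mathbb H}\Big(\|h-f_0\|_2^2+\frac{\sigma^2}{n}\|h\|_{\mathbb H}^2\Big),\qquad D(n)=\inf_V\Big(\frac{\sigma^2\dim V}{n}+\mathrm E\operatorname{dist}(W,V)^2\Big),$$

where $V$ ranges over the finite-dimensional subspaces of $L_2(G)$. These quantities play the roles of the two terms in the concentration function of VZ. Both are nonincreasing, and $A(n)\le\|f_0\|_2^2$.

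**Proposition 1** *Let $c=1+\sup_xK(x,x)/\sigma^2$.*

1. *$R_n\le c^2A(n)+2cD(n)$. If $G$ has compact support, then $c^2$ can be replaced by a sequence that tends to $1$ and does not depend on $f_0$.*
2. *$A(2n)\le R_n+A(n)/2$. If $\mathrm E\,\Pi_n(\|f-f_0\|_2>\varepsilon)\le\delta<1/2$, then also $A(2n)\le\varepsilon^2+A(n)/(2-4\delta)$.*
3. *$A(n)\le2(c+1)\sigma^2I_n$.*

It follows that, for very smooth priors, the exponent does not depend on how performance is measured.

**Corollary 2** *For $0<a\le1/2$ consider the four statements*

$$R_n=O(n^{-2a}),\quad I_n=O(n^{-2a}),\quad \mathrm E\,\Pi_n(\|f-f_0\|_2>n^{-a})\to0,\quad A(n)=O(n^{-2a}).$$

*Each implies the last one for all smaller $a$. If $D(n)\le n^{-1+o(1)}$, then each implies all four for all smaller $a$.*

### 2.2 Entire Priors

In this subsection the prior has a spectral density of tail index $s$, the covariates have a density of tail index $q$, and

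$$\kappa:=1-\frac1s-\frac1q>0.\tag{3}$$

The first lemma says that elements of $\mathbb H$ are very close to polynomials. The second says that polynomials can be imitated within $\mathbb H$ at the matching cost.

**Lemma 3** *Uniformly in $h\in\mathbb H$ we have $\|h-T_kh\|_2\le k^{-\kappa k+o(k)}\|h\|_{\mathbb H}$. Moreover, $\mathrm E\operatorname{dist}(W,\mathcal P_k)^2\le k^{-2\kappa k+o(k)}$.*

**Lemma 4** *For $0\le l\le N$ and $p\in\mathcal P_l$ there is $h\in\mathbb H$ with $T_Nh=p$ and $\|h\|_{\mathbb H}\le N^{\kappa l+o(N)}\|p\|_2$, uniformly in $l$ and $p$.*

Together they determine the exponent.

**Theorem 5** *Under (3), for every $f_0\in L_2(G)$,*

$$a(f_0)=\frac12\min\Big\{1,\ \frac{\big(1/\rho(f_0)-1/q\big)_+}{1-1/s-1/q}\Big\}.$$

The two ends of the scale have different causes. The exponent is $1/2$ if and only if $\rho(f_0)\le s/(s-1)$, a threshold set by the prior alone. It is positive if and only if $\rho(f_0)<q$, a threshold set by the design alone.

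The next theorem also covers functions of exponent zero. Put

$$k_n=\frac{\log n}{2\kappa\log\log n}.$$

**Theorem 6** *Assume (3) and fix $\delta\in(0,1)$. The following hold, with $o(1)$ terms that do not depend on $f_0$.*

1. *$\mathrm E\int\big(\Delta_{(1+\delta)k_n}-\|f-f_0\|_2\big)_+^2\,d\Pi_n(f)\le n^{-\delta+o(1)}\big(A(n)+1/n\big)$.*
2. *If $q=\infty$, then $\sqrt{R_n}\le(1+o(1))\Delta_{(1-\delta)k_n}+n^{-\delta/2+o(1)}(1+\|f_0\|_2)$.*
3. *$R_n\ge(1-o(1))\sigma^2k_n^d/(d!\,n)$. If $f_0\in\mathbb H$, then $R_n\asymp k_n^d/n$.*

For bounded covariates, and up to polynomially small terms, the posterior is therefore as good as the best polynomial of degree $(1-\delta)k_n$ and no better than the best polynomial of degree $(1+\delta)k_n$.

## 3. Results for Concrete Priors

We treat the two analytic kernels in common use. With a cube design the first satisfies (3), while the second lies on the boundary $\kappa=0$.

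### 3.1 Squared Exponential Kernel

The kernel $\exp(-\|x-x'\|^2/\ell^2)$ has $s=2$ for every length scale $\ell$. For a cube design $\kappa=1/2$ and $k_n=\log n/\log\log n$.

**Theorem 7** *Consider a squared exponential prior and a cube design.*

1. *For every $f_0\in L_2(G)$ we have $a(f_0)=1/\max(2,\rho(f_0))$.*
2. *If the sequence $\Delta_k$ is positive and regularly varying, then $R_n\sim\Delta_{k_n}^2$.*
3. *For every $\beta>0$, the supremum of $\sqrt{R_n}$ over the unit ball of the Sobolev space $H^\beta(Q)$ is of exact order $(\log\log n/\log n)^\beta$.*

The third assertion closes the gap between the upper bound $(\log n)^{-(\beta/2-d/4)}$ of VZ and their lower bound, in which the power of $\log n$ is unspecified.

As an instance of the second, let $f_0=1_{[0,1/2]}$, with $d=1$ and uniform covariates. The squared Legendre coefficients of odd degree $l$ are asymptotic to $1/(\pi l^2)$, and those of positive even degree vanish. Hence $R_n\sim\log\log n/(2\pi\log n)$, whatever the length scale and the noise level.

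The first assertion settles the classes $\mathcal A^{\gamma,r}$. For $1<r\le2$, Fourier inversion and the Cauchy-Schwarz inequality show that their members are entire of order at most $r/(r-1)$. The member with $\hat f_0(\lambda)=e^{-\gamma\|\lambda\|^r}$ has exactly this order, as its values at imaginary arguments show, and for $r=1$ it is not entire. Therefore

$$\min_{f_0\in\mathcal A^{\gamma,r}}a(f_0)=1-\frac1r,\qquad1\le r\le2.$$

By Corollary 2 this contradicts Theorem 10 of VZ for $r<2$, even if that theorem is read as a statement about contraction in probability.

Boundedness of the covariates matters. If their tail index is $q>4$, Theorem 5 gives the function of Example 1 the exponent $(q-4)/(4q-8)$. With normal covariates no function of order above $2$ has a positive exponent. Indeed, a normal law dominates a multiple of a law of tail index $q$ for every $q>2$. The corresponding functions $A(n)$ are then ordered up to a constant, and Corollary 2 and Theorem 5 apply.

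An exponent of $1/2$ still leaves room for a factor $n^{o(1)}$, and we next decide when this factor is logarithmic. Take $\ell=1$. The functions

$$e_j(x)=(2^{|j|}/j!)^{1/2}\,x^je^{-x^Tx}$$

form an orthonormal basis of $\mathbb H$ (Steinwart et al., 2006). Every entire $F$ has an expansion $\sum_jc_j(F)e_j$, obtained from the Taylor series of $e^{z^Tz}F(z)$. The following lemma is essentially due to Bargmann (1967).

**Lemma 8** *The coefficients $c_j(F)$ grow at most polynomially in $|j|$ if and only if, for some $C$ and $M$,*

$$|F(z)|\le C(1+\|z\|)^Me^{2\|\operatorname{Im}z\|^2},\qquad z\in\mathbb C^d.\tag{4}$$

**Theorem 9** *Consider the kernel $e^{-\|x-x'\|^2}$ and a cube design. Then $R_n=O((\log n)^C/n)$ for some $C$ if and only if $f_0$ equals, almost everywhere on $Q$, an entire function satisfying (4).*

Polynomials and $\sin x$ satisfy (4), and $e^{-cx^2}$ does so precisely for $0\le c\le2$. The function $e^x$ does not. Its growth outside the cube, where there are no data, costs more than any power of $\log n$.

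### 3.2 Rational Quadratic Kernel

For $\nu>0$ the kernel $(1+\|x-x'\|^2/\ell^2)^{-\nu}$ has spectral density proportional to $\|\lambda\|^{\nu-d/2}\mathcal K_{\nu-d/2}(\ell\|\lambda\|)$, with $\mathcal K$ the modified Bessel function (Wendland, 2005, Theorem 8.15). We use only that $m$ is bounded away from zero on compact sets and that

$$\log m(\lambda)=-(\ell+o(1))\|\lambda\|,\qquad\|\lambda\|\to\infty.\tag{5}$$

By (2) the elements of $\mathbb H$ are holomorphic on the tube $\Omega=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<\ell/2\}$. The *relative extremal function* of $Q$ in $\Omega$ is

$$u(z)=\sup\{v(z):v\text{ plurisubharmonic on }\Omega,\ v\le1\text{ on }\Omega,\ v\le0\text{ on }Q\}.\tag{6}$$

For $d=1$ this is the probability that planar Brownian motion started at $z$ leaves the strip before it hits $Q$.

**Lemma 10** *The function $u$ is continuous and plurisubharmonic, its zero set is $Q$, and $\{u\le\theta\}$ is compact for every $\theta<1$.*

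Let $\theta(f_0)$ be the supremum of all $\theta\in(0,1]$ for which $f_0$ equals, almost everywhere on $Q$, a holomorphic function on $\Omega_\theta=\{u<\theta\}$. Set $\theta(f_0)=0$ if there is no such $\theta$.

**Theorem 11** *For a prior as in (5) and a cube design, $a(f_0)=\theta(f_0)/2$ for every $f_0\in L_2(G)$. In particular, the exponent is positive if and only if $f_0$ extends analytically to a neighbourhood of $Q$.*

Thus every entire function has exponent $1/2$, including that of Example 1.

For $d=1$ the answer is explicit. A primitive of $(\sinh^2(\pi z/\ell)-\sinh^2(\pi/(2\ell)))^{-1/2}$ maps the quarter strip $\{\operatorname{Re}z>0,\ 0<\operatorname{Im}z<\ell/2\}$ conformally onto a rectangle, on which $u$ becomes linear. Evaluating $u$ at the pole $ib$ shows that Runge's function with $b<\ell/2$ has exponent

$$a(f_0)=\frac{\Theta(\pi b/\ell)}{2\,\Theta(\pi/2)},\qquad\Theta(\varphi)=\int_0^\varphi\frac{dt}{\sqrt{\sin^2t+\sinh^2(\pi/(2\ell))}}.$$

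Since $\Theta$ is strictly concave on $[0,\pi/2]$, this exceeds the exponent $b/\ell$ obtained by Fourier truncation.

## 4. Proofs

The proofs follow the order of the statements. In Sections 4.1 and 4.2 we take $\sigma=1$, which amounts to dividing the responses and the process by $\sigma$.

### 4.1 Proofs for Section 2.1

For a sample of size $n$ let $\mathbf K$ be the Gram matrix, $M=(\mathrm{Id}+\mathbf K)^{-1}$, $y=(f_0(X_i))_i$ and $b(x)=(K(x,X_i))_i$. The posterior variance is $v_n(x)=K(x,x)-b(x)^TMb(x)$.

Given the covariates, draw the errors and then draw $f$ from the posterior. The resulting process is Gaussian, with mean $\tilde f_n=b^TMy$ and covariance

$$K(x,x')-b(x)^T(M-M^2)b(x').\tag{7}$$

Its variance is $v_n(x)+\|Mb(x)\|^2$. This is at most $2v_n(x)$, because $v_n(x)$ is the prior mean square error of the linear predictor with weights $Mb(x)$, to which the errors contribute $\|Mb(x)\|^2$. With $B_n=\mathrm E\|\tilde f_n-f_0\|_2^2$ and $S_n=\mathrm E\int v_n\,dG$ we obtain

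$$B_n+S_n\le R_n\le B_n+2S_n.\tag{8}$$

The function $\tilde f_n$ solves the ridge regression problem

$$y^TMy=\min_{h\in\mathbb H}\Big(\sum_i(f_0-h)^2(X_i)+\|h\|_{\mathbb H}^2\Big).\tag{9}$$

Hence $J_n:=\mathrm E\,y^TMy$ satisfies

$$\mathrm E\|\tilde f_n\|_{\mathbb H}^2\le J_n\le nA(n).\tag{10}$$

**Proof of Proposition 1.** *Part 1.* Form $\mathbf K$, $M$ and $y$ from $n+1$ covariates, and put $v=v_n(X_{n+1})\le c-1$. Block inversion gives

$$M_{n+1,n+1}=\frac1{1+v},\qquad(f_0-\tilde f_n)(X_{n+1})=(1+v)(My)_{n+1}.$$

By exchangeability and $M^2\le M$,

$$B_n\le\frac{c^2J_{n+1}}{n+1}\le c^2A(n),\qquad S_n\le\frac{c}{n+1}\mathrm E\operatorname{tr}(\mathrm{Id}-M).$$

Given $V$, let $P$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the vectors of values of elements of $V$ at the covariates. The matrix $\mathrm{Id}-M$ is bounded above by both $\mathrm{Id}$ and $\mathbf K$, so its trace is at most $\dim V+\operatorname{tr}((\mathrm{Id}-P)\mathbf K)$. The last term is the prior mean square distance of $(W_{X_i})_i$ to the range of $P$. Its expectation is at most $(n+1)\mathrm E\operatorname{dist}(W,V)^2$. Thus $S_n\le cD(n)$, and (8) gives the first claim.

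If $G$ has compact support, fix $\eta>0$. Partition the support, up to a null set, into finitely many cells of positive probability within which $\mathrm E(W_x-W_{x'})^2\le\eta$. Let $Z$ be the event that each cell contains at least $1+1/\eta$ of the $n+1$ covariates. On $Z$ we have $v\le2\eta$, as is seen by predicting with the average of the other responses in the cell. Since $Z$ is symmetric in the covariates,

$$B_n\le(1+2\eta)^2A(n)+\frac{c^2}{n+1}\mathrm E\,1_{Z^c}\,y^TMy.$$

For each $i$, the event $Z^c$ implies that some cell contains fewer than $1+1/\eta$ of the covariates other than $X_i$. This event is independent of $X_i$ and has probability $\pi_n\to0$. Inserting a fixed $h$ in (9) and then minimizing over $h$ bounds the last term by $c^2\pi_nA(n)$. As $\eta$ is arbitrary, the second claim follows.

*Part 2.* Take $h=\tilde f_n$ in the definition of $A(2n)$, take expectations, and use (8) and (10). This gives the first inequality.

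For the second, Markov's inequality shows that, with probability at least $1-2\delta$ over the covariates, the Gaussian law with mean $\tilde f_n$ and covariance (7) gives mass above $1/2$ to the closed $\varepsilon$-ball around $f_0$. The ball then meets its reflection in $\tilde f_n$, so by convexity it contains $\tilde f_n$. By (10), for at least one such sample we also have $\|\tilde f_n\|_{\mathbb H}^2\le nA(n)/(1-2\delta)$. Use this function in $A(2n)$.

*Part 3.* By the chain rule, $nI_n$ is the expected divergence between $N(y,\mathrm{Id})$ and $N(0,\mathrm{Id}+\mathbf K)$, which is at least $J_n/2$. Repeated block inversion gives

$$J_n=\sum_{i<n}\mathrm E\frac{(f_0-\tilde f_i)^2(X_{i+1})}{1+v_i(X_{i+1})}\ge\frac1c\sum_{i<n}B_i.$$

So $J_n$ is nondecreasing, and $B_i\le cJ_n/n$ for some $i<n$. Taking $h=\tilde f_i$ yields $A(n)\le B_i+J_i/n\le(c+1)J_n/n$. ■

**Proof of Corollary 2.** The first statement implies the third for smaller $a$, by Markov's inequality. Assume the third and let $0<a'<a$. By part 2 of the proposition, $t_i=2^{2a'i}A(2^i)$ satisfies $t_{i+1}\le O(1)+(2^{2a'-1}+o(1))t_i$, and is therefore bounded. Monotonicity gives $A(n)=O(n^{-2a'})$. The second statement implies the fourth by part 3.

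If $D(n)\le n^{-1+o(1)}$, then the fourth statement implies the first for smaller $a$ by part 1, and averaging gives the second. ■

### 4.2 Proofs for Section 2.2

**Lemma 12** *Let $w$ have tail index $s\in(0,\infty]$. Then $\int\|x\|^{2k}w(x)\,dx\le k^{2k/s+o(k)}$. Uniformly over complex polynomials $p=\sum_jp_jx^j$ of degree at most $k$,*

$$\sum_j|p_j|\,k^{|j|/s}\le k^{o(k)}\|p\|_{L_2(w)}.$$

**Proof.** The moment bound is immediate for $s=\infty$. Otherwise, for each $s'<s$ we have $w(x)\le\exp(-\|x\|^{s'})$ outside a ball. The integral is then at most $C^k+C\,\Gamma((2k+d)/s')$, and Stirling's formula applies.

The absolute values of the coefficients of the Legendre polynomial of degree $l$ sum to at most $3^l$. Expansion in products of Legendre polynomials therefore gives $\sum_j|p_j|\le C^{k+1}\|p\|_{L_2[-1,1]^d}$, with $C$ depending only on $d$.

By the definition of the tail index there are $L_k=k^{1/s+o(1)}$ such that $w\ge e^{-k}$ on $[-L_k,L_k]^d$ for large $k$. Applying the last inequality to $p(L_k\,\cdot)$ gives

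$$\sum_j|p_j|L_k^{|j|}\le C^{k+1}L_k^{-d/2}e^{k/2}\|p\|_{L_2(w)}.$$

Finally, $L_k^{|j|}=k^{|j|/s+o(k)}$ uniformly in $|j|\le k$. ■

**Proof of Lemma 3.** The Taylor remainder of $e^{i\lambda^Tx}$ after degree $k$ is bounded by $(\|\lambda\|\|x\|)^{k+1}/(k+1)!$. By (2) and the Cauchy-Schwarz inequality, $|h(x)-T_kh(x)|^2$ is at most $\|h\|_{\mathbb H}^2$ times

$$\frac{\|x\|^{2k+2}}{((k+1)!)^2}\int\|\lambda\|^{2k+2}m(\lambda)\,d\lambda.$$

By the spectral isometry the same expression bounds $\mathrm E(W_x-T_kW(x))^2$, with derivatives taken in mean square. Integrate over $G$ and apply Lemma 12 to both densities. ■

**Proof of Lemma 4.** On the complex polynomials $r(\lambda)=\sum_jr_j\lambda^j$ of degree at most $N$, define the linear functional $\Lambda(r)=\sum_j(-i)^{|j|}j!\,p_jr_j$. Only indices with $|j|\le l$ contribute, and for these $j!\le N^{|j|}\le N^{\kappa l}N^{|j|/s}N^{|j|/q}$. Two applications of Lemma 12 give

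$$|\Lambda(r)|\le N^{\kappa l}\Big(\sum_j|p_j|N^{|j|/q}\Big)\Big(\sum_j|r_j|N^{|j|/s}\Big)\le N^{\kappa l+o(N)}\|p\|_2\|r\|_{L_2(m)}.$$

By the Riesz representation theorem, $\Lambda(r)=\int r\psi m\,d\lambda$ for some $\psi$ with $\|\psi\|_{L_2(m)}\le N^{\kappa l+o(N)}\|p\|_2$. The choice $r=(i\lambda)^j$ shows that $\partial^jh_\psi(0)=j!\,p_j$ for all $|j|\le N$. Take $h=\operatorname{Re}h_\psi$. ■

**Lemma 13** *Let $b>0$ and $1/\rho=b+1/q$. Then $\Delta_k\le k^{-bk+o(k)}$ if and only if $\rho(f_0)\le\rho$.*

**Proof.** Suppose that $\rho(f_0)\le\rho$. Cauchy's estimates bound the Taylor coefficients of degree $l$ by $l^{-l/\rho+o(l)}$. By Lemma 12 the homogeneous part of degree $l$ has $L_2(G)$-norm at most $l^{-bl+o(l)}$. Now sum over $l>k$.

Conversely, let $p^{(k)}$ be the projection of $f_0$ onto $\mathcal P_k$. Then $\|p^{(k)}-p^{(k-1)}\|_2\le\Delta_{k-1}$, so Lemma 12 gives

$$|p^{(k)}(z)-p^{(k-1)}(z)|\le k^{-bk+o(k)}\max(1,\|z\|k^{-1/q})^k\le k^{-bk+o(k)}+k^{-k/\rho+o(k)}\|z\|^k.$$

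The sum over $k$ converges locally uniformly and is $O(\exp\|z\|^{\rho'})$ for every $\rho'>\rho$. The entire limit of $p^{(k)}$ equals $f_0$ almost everywhere, because $\Delta_k\to0$. ■

In the next two proofs $N=\lfloor2k_n\rfloor$. We have $\kappa\log N\sim\log n/(2k_n)$ and $0\le l\log(N/l)\le N$. Hence, uniformly in $0\le l\le N$,

$$N^{\kappa l+o(N)}=n^{l/(2k_n)+o(1)},\qquad l^{\kappa l+o(l)}=n^{l/(2k_n)+o(1)}.\tag{11}$$

By Lemmas 3 and 4, for every $p\in\mathcal P_l$ with $l\le N$ there is therefore an $h\in\mathbb H$ with

$$\|h\|_{\mathbb H}\le n^{l/(2k_n)+o(1)}\|p\|_2,\qquad\|h-p\|_2\le n^{-1+o(1)}\|h\|_{\mathbb H}.\tag{12}$$

Taking $V=\mathcal P_{(1+\delta)k_n}$, using Lemma 3 and letting $\delta\downarrow0$ gives

$$D(n)\le(1+o(1))\frac{k_n^d}{d!\,n}.\tag{13}$$

**Proof of Theorem 5.** By (13), Corollary 2 and Lemma 13, it suffices to show that, for $0<a<1/2$,

$$A(n)\le n^{-2a+o(1)}\quad\Longleftrightarrow\quad\Delta_k\le k^{-2a\kappa k+o(k)}.$$

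Assume the left side. By Lemma 3, every $h\in\mathbb H$ satisfies $\Delta_k\le\|h-f_0\|_2+k^{-\kappa k+o(k)}\|h\|_{\mathbb H}$. With $n=\lceil k^{2\kappa k}\rceil$ this gives $\Delta_k\le k^{o(k)}\sqrt{A(n)}$, and the right side follows.

Assume the right side. Write the projection of $f_0$ onto $\mathcal P_{k_n}$ as the sum of the increments $p^{(l)}-p^{(l-1)}$ for $0\le l\le k_n$, where $p^{(-1)}=0$. By (11), the $l$th increment has norm at most $n^{-al/k_n+o(1)}$, uniformly in $l$. Apply (12) to each increment and call the sum of the resulting functions $h$. Then

$$\|h\|_{\mathbb H}\le\sum_{l\le k_n}n^{(1/2-a)l/k_n+o(1)}\le n^{1/2-a+o(1)},$$

$$\|h-f_0\|_2\le\Delta_{k_n}+n^{-1/2-a+o(1)}\le n^{-a+o(1)}.$$

This proves the left side. ■

**Proof of Theorem 6.** *Part 1.* Let $k=\lfloor(1+\delta)k_n\rfloor$. For every $f$ we have $\Delta_k-\|f-f_0\|_2\le\operatorname{dist}(f,\mathcal P_k)$. The covariance (7) is dominated by $K$, because $M^2\le M$. Consequently,

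$$\mathrm E\int\operatorname{dist}(f,\mathcal P_k)^2d\Pi_n(f)\le\mathrm E\operatorname{dist}(\tilde f_n,\mathcal P_k)^2+\mathrm E\operatorname{dist}(W,\mathcal P_k)^2.$$

By Lemma 3, (10) and (11), this is at most $n^{-1-\delta+o(1)}(nA(n)+1)$.

*Part 2.* Apply (12) to the projection of $f_0$ onto $\mathcal P_{(1-\delta)k_n}$. This gives

$$\sqrt{A(n)}\le\Delta_{(1-\delta)k_n}+n^{-\delta/2+o(1)}\|f_0\|_2.$$

Conclude by (13) and the compact case of Proposition 1.

*Part 3.* Let $p\in\mathcal P_{(1-\delta)k_n}$ have norm one. By (12) there is an $h$ with $\|h-p\|_2=o(1)$ and $\|h\|_{\mathbb H}^2=o(n)$, uniformly in $p$. Decompose the prior as $W=\xi h+W'$, where $\xi\sim N(0,\|h\|_{\mathbb H}^{-2})$ is independent of $W'$. Conditioning on $W'$ in addition to the data can only reduce a Gaussian variance. The posterior variance of $\langle f,p\rangle_2$ is therefore at least

$$\frac{\langle h,p\rangle_2^2}{\|h\|_{\mathbb H}^2+\sum_ih^2(X_i)}.$$

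By Jensen's inequality its expectation is at least $(1-o(1))/n$. Sum over an orthonormal basis of $\mathcal P_{(1-\delta)k_n}$ to bound $S_n$ from below, and let $\delta\downarrow0$.

For $f_0\in\mathbb H$ the matching upper bound follows from $A(n)\le\|f_0\|_{\mathbb H}^2/n$, (13) and Proposition 1. ■

### 4.3 Proofs for Section 3.1

**Proof of Theorem 7.** The first assertion is Theorem 5 with $s=2$ and $q=\infty$. By part 1 of Theorem 6 and Minkowski's inequality,

$$\sqrt{R_n}\ge\Delta_{(1+\delta)k_n}-n^{-\delta/2+o(1)}(1+\|f_0\|_2).\tag{14}$$

If $\Delta_k$ is regularly varying, the remainders here and in part 2 of that theorem are negligible. Letting $\delta\downarrow0$ gives the second assertion.

The supremum of $\Delta_k$ over the unit ball of $H^\beta(Q)$ is of exact order $k^{-\beta}$. The upper bound is the Jackson inequality (Canuto and Quarteroni, 1982). The lower bound holds because $\dim\mathcal P_k\asymp k^d$, while no space of dimension $J$ approximates this ball in $L_2(Q)$ to better than order $J^{-\beta/d}$ (Edmunds and Triebel, 1996, Section 3.3). Since our remainders are uniform over the ball, the third assertion follows. ■

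**Proof of Lemma 8.** Condition (4) says that $|e^{z^Tz}F(z)|\le C(1+\|z\|)^Me^{\|z\|^2}$. If it holds, Cauchy's estimate with radii $\sqrt{j_i/2}$ gives

$$|c_j(F)|\le C\big(1+\sqrt{|j|}\big)^M\prod_i\big(j_i!\,e^{j_i}j_i^{-j_i}\big)^{1/2}.$$

This grows polynomially, by Stirling's formula.

Conversely, choose an integer $M$ with $\sum_j|c_j(F)|^2(1+|j|)^{-M}<\infty$. The Cauchy-Schwarz inequality and the multinomial theorem give

$$|e^{z^Tz}F(z)|^2\lesssim\sum_l(1+l)^M\frac{(2\|z\|^2)^l}{l!}\lesssim(1+\|z\|)^{2M}e^{2\|z\|^2}.\qquad■$$

**Proof of Theorem 9.** Let $\|\cdot\|_\infty$ be the supremum norm on $Q$. Since $j!\ge|j|!\,d^{-|j|}$, for each fixed $M$ we have

$$\sum_{|j|>k}(1+|j|)^M\|e_j\|_\infty\le k^{-k/2+o(k)}.\tag{15}$$

Suppose that (4) holds, and truncate the expansion of $F$ at degree $2k_n$. By Lemma 8 the RKHS-norm of the truncation is bounded by a power of $\log n$. By (15) its distance to $f_0$ is at most $n^{-1+o(1)}$. Proposition 1 and (13) give the risk bound.

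Conversely, suppose that $nR_n=O((\log n)^C)$. Proposition 1 gives $2nA(2n)\le2nR_n+nA(n)$. Summing along $n=2^i$, we find a constant $C'$ and functions $h_i\in\mathbb H$ with

$$\|h_i\|_{\mathbb H}\lesssim i^{C'},\qquad\|h_i-f_0\|_2\lesssim i^{C'}2^{-i/2}.$$

Let $n=2^i$, and truncate the expansion of $h_{i+1}-h_i$ at degree $k_n$. The result has the form $e^{-x^Tx}p(x)$ with $p\in\mathcal P_{k_n}$, and (15) shows that $\|p\|_2\le n^{-1/2+o(1)}$. By Lemma 12,

$$|c_j(h_{i+1})-c_j(h_i)|\le\sqrt{j!}\;n^{-1/2+o(1)},\qquad|j|\le k_n.$$

If $i$ is large and $|j|^2\le i$, then $|j|\le k_n$ and $j!\le n^{o(1)}$. So there is an $i_0$ such that the left side is at most $2^{-i/4}$ whenever $i\ge\max(i_0,|j|^2)$.

It follows that $c_j=\lim_ic_j(h_i)$ exists. Comparison with the term $i=\max(i_0,|j|^2)$ shows that $|c_j|\lesssim(1+|j|)^{2C'}$. Hence $F=\sum_jc_je_j$ is entire and satisfies (4).

It remains to identify $F$. For $i\ge i_0$, the difference $|c_j-c_j(h_i)|$ is $O(2^{-i/4})$ when $|j|^2\le i$, and $O(|j|^{2C'})$ otherwise. By (15), $\|F-h_i\|_\infty\to0$. Therefore $F=f_0$ almost everywhere on $Q$. ■

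### 4.4 Proofs for Section 3.2

We call a function *admissible* if it takes part in the supremum (6), and we write $\tau=\ell/2$.

**Proof of Lemma 10.** The convex function $\|\operatorname{Im}z\|/\tau$ is admissible. So are the pluriharmonic functions $1-\operatorname{Re}\exp(\pi(1/2\pm z_i)/\ell)$. Hence

$$u(z)\ge\|\operatorname{Im}z\|/\tau,\qquad u(z)\ge1-\exp\big(\pi(1/2-|\operatorname{Re}z_i|)/\ell\big).\tag{16}$$

Let $g$ be the Green function of $\mathbb C\setminus[-1/2,1/2]$ with pole at infinity, extended by zero to the interval. Choose $c>0$ so small that $\{z:\max_ig(z_i)\le c\}\subset\Omega$. The maximum principle, applied in one variable at a time, bounds every admissible function on this set by $\sum_ig(z_i)/c$. Thus $u(z)\to0$ as the distance from $z$ to $Q$ tends to zero.

Let $S\subset\Omega$ be compact and $\omega=\tau-\max_S\|\operatorname{Im}z\|$. For $\eta\in(0,1)$ and $z,z'\in S$ with $\|z-z'\|\le\eta\omega$, consider

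$$\Phi(\zeta)=z'+(1-\eta)(\zeta-z).$$

This map sends $\Omega$ into itself and moves the points of $Q$ by $O(\eta)$. Given $\varepsilon>0$, it follows that for small $\eta$ the function $v\circ\Phi-\varepsilon$ is admissible whenever $v$ is. Evaluation at $z$ gives $u(z')\le u(z)+\varepsilon$. By symmetry, $u$ is continuous.

A continuous supremum of plurisubharmonic functions is plurisubharmonic. The remaining claims follow from (16). ■

**Proof of Theorem 11.** All moments of $m$ are finite. Piecewise Taylor approximation of fixed degree $k-1$ on $J^d$ subcubes therefore gives $D(n)\lesssim J^d/n+J^{-2k}$. Since $k$ is arbitrary, $D(n)\le n^{-1+o(1)}$. By Corollary 2 it suffices to find the exponent of $A(n)$.

*A rate forces an extension.* Suppose that $A(n)\lesssim n^{-\theta}$ with $0<\theta<1$. Choose $h_i\in\mathbb H$ with

$$\|h_i-f_0\|_2\lesssim2^{-i\theta/2},\qquad\|h_i\|_{\mathbb H}\lesssim2^{i(1-\theta)/2}.$$

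We use the interpolation inequality $\|h\|_\infty\lesssim\|h\|_{C^\alpha}^{d/(2\alpha+d)}\|h\|_2^{2\alpha/(2\alpha+d)}$ on $Q$ (VZ, Lemma 15). By (2) every Hölder norm is bounded by a multiple of the RKHS-norm. So for each $\varepsilon\in(0,1)$,

$$|h_{i+1}-h_i|\le C2^{i(\varepsilon-\theta)/2}\quad\text{on }Q.$$

For each $\eta\in(0,1)$, (2) and (5) also give, after enlarging $C$,

$$|h_{i+1}-h_i|\le C2^{i(1-\theta)/2}\quad\text{on }(1-\eta)\Omega.$$

The function $\zeta\mapsto\log|(h_{i+1}-h_i)((1-\eta)\zeta)|$ is plurisubharmonic on $\Omega$. It becomes admissible under the affine normalization that sends the logarithms of these two bounds to $0$ and $1$. Therefore

$$|(h_{i+1}-h_i)((1-\eta)\zeta)|\le C2^{i(u(\zeta)+\varepsilon-\theta)/2},\qquad\zeta\in\Omega.$$

Given a compact subset of $\Omega_\theta$, continuity of $u$ lets us choose $\eta$ and $\varepsilon$ so that this bound decays geometrically there. Hence $h_i$ converges locally uniformly on $\Omega_\theta$ to a holomorphic extension of $f_0$. This proves $a(f_0)\le\theta(f_0)/2$.

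*An extension gives a rate.* We use the following case of Theorem 2.2.1′ of Hörmander (1965). Let $\phi$ be continuous on the convex open set $\Omega$, with $\phi-\|z\|^2/2$ plurisubharmonic. Then for every smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form $\xi$ there is a solution of $\bar\partial v=\xi$ with

$$\int_\Omega|v|^2e^{-\phi}\le2\int_\Omega|\xi|^2e^{-\phi}.$$

Let $F$ extend $f_0$ to $\Omega_\theta$, and let $0<\varepsilon<\theta'<\theta$. By Lemma 10 there is a smooth function $\chi$, compactly supported in $\Omega_\theta$, that equals one near $\{u\le\theta'\}$. Apply the theorem with $\xi=F\bar\partial\chi$ and $\phi=2tu+\|\operatorname{Im}z\|^2$, where $t>0$. This is allowed because $\|\operatorname{Im}z\|^2-\|z\|^2/2$ is pluriharmonic. As $\operatorname{Im}z$ is bounded on $\Omega$, we obtain, with constants independent of $t$,

$$\int_\Omega|v|^2e^{-2tu}\lesssim e^{-2t\theta'}.$$

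The function $F_t=\chi F-v$ is holomorphic on $\Omega$. On the neighbourhood $\Omega_\varepsilon$ of $Q$, the function $v=F-F_t$ is holomorphic too. The bound $u\le1$ and the mean value inequality give, respectively,

$$\|F_t\|_{L_2(\Omega)}\lesssim e^{t(1-\theta')},\qquad\sup_Q|F_t-F|\lesssim e^{-t(\theta'-\varepsilon)}.\tag{17}$$

It remains to move $F_t$ into $\mathbb H$. Being holomorphic and square integrable on $\Omega$, it has a representation $F_t(z)=\int e^{i\lambda^Tz}\varphi(\lambda)\,d\lambda$ with

$$\|F_t\|_{L_2(\Omega)}^2=(2\pi)^d\int|\varphi|^2w\,d\lambda,\qquad w(\lambda)=\int_{\|y\|<\tau}e^{-2\lambda^Ty}dy=e^{(\ell+o(1))\|\lambda\|}.$$

This follows from the Paley-Wiener theorem on thinner tubes (Stein and Weiss, 1971, Theorem III.2.3) and Plancherel's identity.

Let $h$ be the real part of the integral restricted to $\|\lambda\|\le4t/\ell$. By the Cauchy-Schwarz inequality, the omitted part is at most a multiple of $e^{-t}\|F_t\|_{L_2(\Omega)}$ on $\mathbb R^d$. By (2) and (5),

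$$\|h\|_{\mathbb H}^2\le\int_{\|\lambda\|\le4t/\ell}\frac{|\varphi|^2}{m}\,d\lambda\le e^{o(t)}\|F_t\|_{L_2(\Omega)}^2.$$

With $e^t=\sqrt n$, these bounds and (17) give $A(n)\lesssim n^{-(\theta'-\varepsilon)}$. Letting $\varepsilon\downarrow0$ and $\theta'\uparrow\theta$ proves $a(f_0)\ge\theta(f_0)/2$.

The last assertion of the theorem holds because the compact sets $\{u\le\theta\}$ decrease to $Q$ as $\theta\downarrow0$. ■

### 4.5 The Examples

In Example 1, a shift of contour gives $|\hat f_0(\lambda)|\lesssim\exp(-c|\lambda|^{4/3})$. The order is $4$, so $\Delta_k\le k^{-k/4+o(k)}$, and both $A(n)$ and $R_n$ are at most $n^{-1/2+o(1)}$.

Suppose that $\Delta_k\le k^{-bk}$ for some $b>1/4$ and infinitely many $k$, and fix an integer $M>4b$. For large such $k$, the polynomial $T_{Mk}f_0-p^{(k)}$ has norm at most $2k^{-bk}$. By Lemma 12 its coefficients are at most $k^{-bk+o(k)}$. But its coefficient at the first multiple of four above $k$ has size $k^{-k/4+o(k)}$, a contradiction.

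Thus $\Delta_{(1+\delta)k_n}=n^{-(1+\delta)/4+o(1)}$. By part 1 of Theorem 6 and Markov's inequality, the ball around $f_0$ of half this radius has expected posterior mass at most $n^{-\delta/2+o(1)}$. As $\delta$ is arbitrary, the claim follows.

In Example 2, expand $f_0$ in the Chebyshev polynomials of the second kind $U_l(2x)$. Take imaginary parts at $z=2ib$ in the classical formula

$$\int_{-1}^1\frac{U_l(t)\sqrt{1-t^2}}{z-t}\,dt=\pi\big(z-\sqrt{z^2-1}\big)^{l+1}.$$

The odd coefficients vanish, and the even ones have modulus proportional to $e^{-l\operatorname{arsinh}(2b)}$. Since $|U_l(t)|\le l+1$ and $|U_l(t)|\sqrt{1-t^2}\le1$ on $[-1,1]$, it follows that $\log\Delta_k\sim-k\operatorname{arsinh}(2b)$. Now use (14) and part 2 of Theorem 6, and let $\delta\downarrow0$.
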